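# THE COMMUNICATION HIERARCHY AT FIXED QUASIPOLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\Sigma_k$ formula for a Boolean matrix is an alternating OR/AND formula of depth $k$, with OR on top, whose leaves are rectangles or their complements. A $\Pi_k$ formula has AND on top. The function $f_m(x,y)=\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge y_{ij})$, whose sign-rank was studied by Razborov and Sherstov, has a $\Pi_2$ formula of size $m^3$. We show that for infinitely many $m$, every $\Sigma_2$ formula for $f_m$ has size $\exp(\Omega(\log^{4/3}m))$.

More generally, for every $k\ge2$ and every fixed $a\ge1$, we separate $\Sigma_k$ from $\Pi_k$ formulas of size $\exp(O(\log^a n))$. The classes $\Sigma_k^{cc}$ and $\Pi_k^{cc}$ of Babai, Frankl, and Simon are the unions of these classes over all $a$, and we do not separate the unions. The proof relies on the recent rigidity theorem of Cao, Qi, and Wang for the Walsh–Hadamard matrix.

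The same superpolynomial bound holds, again infinitely often, for feature maps that turn read-once CNF formulas into DNF formulas, and for OR-of-AND-of-threshold circuits computing $f_m$.

**Key words.** Communication complexity; polynomial hierarchy; matrix rigidity; constant-depth circuits with preprocessing.

**AMS subject classifications.** 68Q15, 68Q17

## 1. Introduction

A *rectangle* is a function of the form $a(x)\wedge b(y)$, where $a$ and $b$ are arbitrary Boolean functions. Babai, Frankl, and Simon [1] defined the polynomial hierarchy of communication complexity by means of constant-depth formulas over rectangles. Equivalently, one studies constant-depth circuits whose inputs $x$ and $y$ may each be preprocessed free of charge [3, 10].

Without preprocessing, the effect of depth is well understood through the work of Sipser [14] and Håstad [6]. Their random restrictions do not simplify arbitrary functions of $x$, and even the relationship between $\Sigma_2^{cc}$ and $\Pi_2^{cc}$ is unknown [1, 5]. Razborov and Sherstov [13] proved that the $\Pi_2^{cc}$ function

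$$f_m(x,y)=\bigwedge_{i=1}^m\bigvee_{j=1}^{m^2}(x_{ij}\wedge y_{ij})$$

has exponential sign-rank. They closed their paper by noting the absence of lower bounds for $\Sigma_2^{cc}$ and pointing to matrix rigidity as a source of them. Cao, Qi, and Wang [2] have now proved the required rigidity, using a method that they credit to OpenAI. It follows that inner product modulo 2 lies outside the hierarchy.

We use their theorem to compare levels *inside* the hierarchy. Logarithms are to base 2.

**Theorem 1.1 (Main result).** *For infinitely many $m$, every $\Sigma_2$ formula for $f_m$ has size at least $2^{(\log m)^{4/3}/16-1}$.*

We know of no earlier superpolynomial gap between $\Sigma_2$ and $\Pi_2$ formulas over rectangles. The theorem nevertheless falls short of proving $\Sigma_2^{cc}\ne\Pi_2^{cc}$, which would require replacing $4/3$ by every constant.

### 1.1. Communication complexity

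Write $\Sigma_k(f)$ and $\Pi_k(f)$ for the least *cost* of a formula of the corresponding type for $f$. The cost is, up to rounding, the logarithm of the largest fan-in. Theorem 1.1 comes from a gap that is present at every level above the first.

**Theorem 1.2.** *Fix $k\ge2$. For infinitely many $\ell$, there is a function $f$ with at most $\ell^{2k+2}$ input bits per party such that*

$$\Pi_k(f)\le\ell\qquad\text{and}\qquad\Sigma_k(f)>\tfrac1{16}\,\ell^{2k/(2k-1)}.$$

*For the same values of $\ell$, both inequalities hold for an explicit read-once formula with $2^{k\ell}$ input bits per party.*

Consequently, the hierarchy is infinite when the cost is restricted to $O(\log^a n)$ for any fixed $a\ge1$. Section 7 gives the details.

### 1.2. Learning theory

One concept class is often reduced to another by transforming the examples [9]. Razborov and Sherstov showed that no feature map of small dimension turns DNF formulas into halfspaces. Our result limits feature maps that turn CNF formulas into DNF formulas while keeping the labels unchanged. The map need not be efficiently computable.

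**Corollary 1.3 (Feature maps).** *Let $r(n)$ be the least $r$ for which some map $\phi:\{0,1\}^n\to\{0,1\}^r$ has the following property: every monotone read-once CNF formula in $x$ equals a DNF formula in $\phi(x)$ with at most $r$ terms. Then $r(n)\ge\exp(\Omega(\log^{4/3}n))$ for infinitely many $n$.*

*Proof.* Take $n=m^3$. For fixed $y$, the function $f_m(\cdot,y)$ is either zero or a monotone read-once CNF formula. It therefore equals $D_y(\phi(x))$ for a DNF formula $D_y$, which we pad with contradictory terms to have exactly $r$ terms. Letting $\lambda$ range over the $2r$ literals, we obtain

$$f_m(x,y)=\bigvee_{t=1}^r\bigwedge_\lambda\neg\big([\lambda(\phi(x))=0]\wedge[\lambda\text{ occurs in term }t\text{ of }D_y]\big).$$

This is a $\Sigma_2$ formula of size $2r^2$, and Theorem 1.1 applies. □

### 1.3. Threshold circuits

An OR-of-AND-of-threshold circuit describes a subset of the cube as a union of polyhedra. We allow arbitrary real weights and count gates.

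**Corollary 1.4 (Threshold circuits).** *For infinitely many $m$, every OR-of-AND-of-threshold circuit for $f_m$ has size $\exp(\Omega(\log^{4/3}m))$. This remains true if the bottom layer may also contain arbitrary symmetric functions of sets of literals.*

By contrast, $f_m$ has a linear-size AND-of-OR-of-threshold circuit. For depth-two circuits with threshold gates at the bottom and linear or modular gates at the top, Tomar [16] has recently obtained exponential lower bounds.

### 1.4. Our proof and techniques

Razborov [12] showed that small formulas over rectangles agree with low-rank matrices on most entries. This property survives negation, so it does not directly distinguish $\Sigma_k$ from $\Pi_k$. We instead argue by *alternation trading*, a technique from time–space lower bounds [7, 4].

Suppose that $\Pi_k$ formulas can be converted cheaply into $\Sigma_k$ formulas. Split a long instance of inner product into blocks and guess the value on each block. Checking all the guesses is a $\Pi_k$ task. After conversion, the check merges with the guess, and the depth returns to $k$. A formula for inner product thus yields a formula of the same depth for a much longer inner product. If conversion is cheap enough, repeating this step contradicts rigidity.

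The ingredients are known, and the only deep one is the theorem of [2]. Section 3 is Razborov's argument with the exponent tracked. Guessing block parities is the classical construction of constant-depth circuits for parity. Our contribution is the recurrence in Section 4 and the separations that follow from it.

## 2. Preliminaries

Boolean functions take values in $\{0,1\}$. We write $[P]$ for the truth value of a statement $P$, and

$$\mathrm{IP}_n(x,y)=\sum_{i=1}^n x_iy_i\bmod2.$$

### 2.1. Formulas over rectangles

A $\Pi_0$ formula is a rectangle, and a $\Sigma_0$ formula is a negated rectangle. For $k\ge1$, a $\Sigma_k$ formula is a nonempty OR of $\Pi_{k-1}$ formulas, and a $\Pi_k$ formula is a nonempty AND of $\Sigma_{k-1}$ formulas.

The *size* of a formula is its number of leaves. Its *cost* is the least integer $\ell\ge1$ such that all fan-ins are at most $2^\ell$. A formula of depth $k$ and cost $\ell$ has size between $2^{\ell-1}$ and $2^{k\ell}$. De Morgan's laws and the merging of top gates give

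$$\Sigma_k(\neg f)=\Pi_k(f),\tag{2.1}$$

$$\Sigma_k\Big(\bigvee_{i=1}^T h_i\Big)\le\max_i\Sigma_k(h_i)+\lceil\log T\rceil,\tag{2.2}$$

$$\Pi_k\Big(\bigwedge_{i=1}^T h_i\Big)\le\max_i\Pi_k(h_i)+\lceil\log T\rceil.\tag{2.3}$$

A rectangle is an AND of two negated rectangles, and a negated rectangle is an OR of two rectangles. Expanding the leaves in this way, or adding a top gate of fan-in 1, shows that

$$\max\{\Sigma_{k+1}(f),\Pi_{k+1}(f)\}\le\min\{\Sigma_k(f),\Pi_k(f)\}.\tag{2.4}$$

Finally, a substitution $f(x,y)=h(\alpha(x),\beta(y))$ takes rectangles to rectangles, so that $\Sigma_k(f)\le\Sigma_k(h)$.

### 2.2. Universal formulas

Let $U_{k,\ell}$ be the $\Pi_k$ formula in which every fan-in equals $2^\ell$ and each leaf $v$ has its own pair of variables. The leaf is $x_v\wedge y_v$ for even $k$, and $\neg(x_v\wedge y_v)$ for odd $k$.

**Proposition 2.1.** *If $\Pi_k(f)\le\ell$, then $\Sigma_k(f)\le\Sigma_k(U_{k,\ell})$.*

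*Proof.* Take a $\Pi_k$ formula for $f$ of cost at most $\ell$, and duplicate subformulas until every fan-in equals $2^\ell$. Let $a_v(x)\wedge b_v(y)$ be the rectangle underlying leaf $v$. Then $f(x,y)=U_{k,\ell}\big((a_v(x))_v,(b_v(y))_v\big)$. □

### 2.3. Rigidity

Let $H_n=[(-1)^{\mathrm{IP}_n(x,y)}]_{x,y\in\{0,1\}^n}$. We use the following result without proof.

**Theorem 2.2 (Cao, Qi, and Wang [2, Thm. 1.1]).** *Let $K$ be a field of characteristic other than 2, and let $n\ge100$. Every $2^n\times2^n$ matrix over $K$ of rank at most $2^{\sqrt n}$ differs from $H_n$ in more than $4^n/512$ entries.*

## 3. A lower bound for inner product

We apply the polynomial approximations of Razborov and Smolensky [11, 15], following [12] and [2, Cor. 1.4]. The top gate needs to be approximated only with constant error, which saves one factor of $\ell$ in the exponent.

**Lemma 3.1.** *For every $k\ge1$ there is a constant $c_k$ with the following property. If $\Sigma_k(f)\le\ell$, then some matrix over $\mathbb F_3$ of rank at most $2^{c_k\ell^k}$ differs from $[f(x,y)]_{x,y}$ in at most a $1/512$ fraction of the entries.*

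*Proof.* Fix a formula of cost at most $\ell$. It has at most $2^{k\ell}$ leaves and at most $2^{k\ell}$ gates. Replace an OR gate with inputs $z_1,\dots,z_s$ by the polynomial

$$1-\prod_{j=1}^t\Big(1-\Big(\sum_{i=1}^s u_{ji}z_i\Big)^2\Big),$$

where the $u_{ji}\in\mathbb F_3$ are independent and uniform. This polynomial vanishes at $z=0$. At any other Boolean point, it equals 1 except with probability $3^{-t}$. Treat AND gates by De Morgan's laws. Use $t=7$ at the top gate and $t=k\ell+7$ elsewhere.

The composed polynomial is correct on $(x,y)$ whenever each replacement is correct on the true values of its inputs. The error probability on $(x,y)$ is therefore at most

$$3^{-7}+2^{k\ell}3^{-k\ell-7}<\frac1{512}.$$

Fix the coefficients so that the fraction of incorrect entries is at most $1/512$.

As a polynomial in the rectangles at the leaves, the result has degree at most $D=14(2k\ell+14)^{k-1}$. It has at most $(2^{k\ell}+1)^D$ monomials. Each monomial is a rectangle and so has rank at most 1. □

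**Theorem 3.2.** *For every $k\ge1$ there is a constant $C_k$ such that $\Sigma_k(\mathrm{IP}_n)\le\ell$ implies $n\le C_k\ell^{2k}$.*

*Proof.* We may assume that $n\ge100$. Let $A$ be the matrix supplied by Lemma 3.1, and let $J$ be the all-ones matrix. Over $\mathbb F_3$ we have $(-1)^b=1+b$ for $b\in\{0,1\}$. Hence $J+A$ differs from $H_n$ in at most $4^n/512$ entries. Theorem 2.2 gives $2^{\sqrt n}<1+2^{c_k\ell^k}$. □

## 4. Trading an alternation for size

Fix $k\ge2$. We compare two quantities.

The first is the cost of conversion. Let $g(\ell)$ be the maximum of $\Sigma_k(f)$ over all functions $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ with $n\le\ell^{2k+2}$ and $\Pi_k(f)\le\ell$.

The second is the length of the longest inner product computable at a given cost:

$$N(\ell)=\max\{n:\ \Sigma_k(\mathrm{IP}_n)\le\ell\ \text{ and }\ \Pi_k(\mathrm{IP}_n)\le\ell\}.$$

Since $\mathrm{IP}_1$ is a rectangle, $N(\ell)\ge1$. Put $\rho(\ell)=N(\ell)/\ell^{2k}$. By Theorem 3.2,

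$$\ell^{-2k}\le\rho(\ell)\le C_k.\tag{4.1}$$

**Lemma 4.1 (Trading lemma).** *Let $\ell$ be sufficiently large in terms of $k$, and let $T$ be an integer with $g(2\ell)\le T\le\ell^{3/2}$. Then $N(2T)\ge T\,N(\ell)$. Equivalently,*

$$\rho(2T)\ge\frac{\ell^{2k}}{4^k\,T^{2k-1}}\,\rho(\ell).\tag{4.2}$$

*Proof.* Put $n=N(\ell)$. Split $x,y\in\{0,1\}^{Tn}$ into blocks $x^{(i)},y^{(i)}$ of length $n$. For $b\in\{0,1\}^T$, define

$$G_b(x,y)=\bigwedge_{i=1}^T\big[\mathrm{IP}_n(x^{(i)},y^{(i)})=b_i\big].$$

By (2.1) and the choice of $n$, both $\mathrm{IP}_n$ and its negation have $\Pi_k$ formulas of cost at most $\ell$. For large $\ell$, inequality (2.3) therefore gives

$$\Pi_k(G_b)\le\ell+\lceil\log T\rceil\le2\ell.$$

The number of input bits per party is $Tn\le C_k\ell^{2k+3/2}\le(2\ell)^{2k+2}$. The definition of $g$ thus applies, and

$$\Sigma_k(G_b)\le g(2\ell)\le T.$$

Now write

$$\mathrm{IP}_{Tn}=\bigvee_{b:\ \sum b_i\text{ odd}}G_b,\qquad\neg\mathrm{IP}_{Tn}=\bigvee_{b:\ \sum b_i\text{ even}}G_b.$$

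Each disjunction has $2^{T-1}$ terms. By (2.2), both functions have $\Sigma_k$ formulas of cost at most $2T$. In view of (2.1), this means that $N(2T)\ge Tn$. □

The guess costs about $T$, and the converted check costs up to $T$ in any case. Each conversion therefore multiplies the length of the inner product by $T$ at almost no additional cost.

## 5. Absorbing threshold gates

Let $x,y\in\{0,1\}^n$. Call a function of $(x,y)$ a *bottom gate* if it is a linear threshold function with real weights, or a symmetric function of a set of literals. Bottom gates are closed under negation. The next lemma shows that they can be absorbed into the two layers above them. It uses the standard reduction of threshold gates to comparisons (cf. Nisan [8]), together with fingerprinting modulo primes.

**Lemma 5.1.** *If $h$ is an OR of $S$ bottom gates, then $\Pi_2(h)=O(\log(2Sn))$. If $h$ is an AND of $S$ bottom gates, then $\Sigma_2(h)=O(\log(2Sn))$.*

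*Proof.* By (2.1), it suffices to prove the first statement. An *equality test* will mean a function $[u(x)=v(y)]$, where $u$ and $v$ take integer values in $[0,2^{n+2})$.

A threshold gate has the form $[\alpha(x)>\beta(y)]$. The functions $\alpha$ and $\beta$ take at most $2^{n+1}$ values in total. Replacing each value by its position in sorted order, we may regard them as integers of $n+1$ bits, written with the most significant bit first. Then $\alpha>\beta$ if and only if, for some $i$,

$$(\alpha_1,\dots,\alpha_{i-1},\alpha_i,1)=(\beta_1,\dots,\beta_{i-1},1,1-\beta_i).$$

A threshold gate is thus an OR of $n+1$ equality tests.

A symmetric gate is an OR of at most $(2n+1)^2$ rectangles, each specifying the number of true literals on either side. Every rectangle $a(x)\wedge b(y)$ is the equality test $[a(x)=2-b(y)]$.

Consequently,

$$h(x,y)=\bigvee_{j=1}^M[u_j(x)=v_j(y)],\qquad M\le S(2n+1)^2.$$

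Let $\mathcal P$ consist of the first $M(n+2)$ primes. We claim that

$$h(x,y)=\bigwedge_{p\in\mathcal P}\ \bigvee_{j=1}^M\bigvee_{z=0}^{p-1}\big([u_j(x)\bmod p=z]\wedge[v_j(y)\bmod p=z]\big).\tag{5.1}$$

If $h(x,y)=1$, the right-hand side is clearly 1. Otherwise, $\prod_j(u_j(x)-v_j(y))$ is a nonzero integer of absolute value less than $2^{M(n+2)}$. Some $p\in\mathcal P$ does not divide it, and the corresponding conjunct is 0.

The primes in $\mathcal P$ are bounded by a polynomial in $Mn$. After merging the two OR layers, (5.1) is a $\Pi_2$ formula of the required cost. □

## 6. Main result

We now iterate Lemma 4.1. The second part of the following theorem shows that the scales at which conversion is expensive cannot be very sparse.

**Theorem 6.1.** *Fix $k\ge2$ and put $\gamma=2k/(2k-1)$.*

1. *There are infinitely many $\ell$ with $g(\ell)>\ell^\gamma/16$.*
2. *For every $1<\beta<\gamma$ there is a constant $C$ such that, for all sufficiently large integers $L$, some integer $\ell\in[L,L^C]$ satisfies $g(\ell)>\ell^\beta$.*

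*Proof.* (1) Suppose that $g(\ell)\le\ell^\gamma/16$ for all large $\ell$. Set

$$T=\lfloor(2\ell)^\gamma/8\rfloor.$$

Since $1<\gamma\le4/3$, all large $\ell$ satisfy $g(2\ell)\le T\le\ell^{3/2}$ and $2T>\ell$. Moreover,

$$T^{2k-1}\le\frac{4^k\ell^{2k}}{8^{2k-1}}.$$

Substituting in (4.2), we obtain

$$\rho(2T)\ge\frac{8^{2k-1}}{16^k}\,\rho(\ell)=2^{2k-3}\rho(\ell)\ge2\rho(\ell).$$

As $2T>\ell$, the step can be repeated indefinitely. Thus $\rho$ is unbounded, contrary to (4.1).

(2) Put $\eta=2k-\beta(2k-1)>0$ and $s=\lceil(4k+2)/\eta\rceil$. Define

$$\ell_0=L,\qquad T_i=\lceil(2\ell_i)^\beta\rceil,\qquad\ell_{i+1}=2T_i.$$

For large $L$, we have $T_i\le\ell_i^{3/2}$ and $\ell_i<\ell_{i+1}\le\ell_i^2$. Hence $2\ell_i\in[L,L^{2^s}]$ for every $i<s$.

Suppose that $g(2\ell_i)\le(2\ell_i)^\beta$ for all these $i$. For large $L$, inequality (4.2) then gives

$$\rho(\ell_{i+1})\ge\Omega(\ell_i^\eta)\,\rho(\ell_i)\ge L^{\eta/2}\rho(\ell_i).$$

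By the lower bound in (4.1), $\rho(\ell_s)\ge L^{s\eta/2-2k}\ge L$. This contradicts the upper bound in (4.1) once $L>C_k$. □

*Proof of Theorem 1.2.* The first assertion is Theorem 6.1(1). For the second, Proposition 2.1 gives $\Sigma_k(U_{k,\ell})\ge g(\ell)$, while $\Pi_k(U_{k,\ell})\le\ell$ by definition. □

*Proof of Theorem 1.1.* Take $k=2$ and any $\ell$ given by Theorem 6.1(1). Put $m=2^\ell$. Setting $x_{ij}=0$ for $j>m$ turns $f_m$ into $U_{2,\ell}$. Therefore

$$\Sigma_2(f_m)\ge\Sigma_2(U_{2,\ell})>\tfrac1{16}(\log m)^{4/3}.$$

A formula of cost $c$ has size at least $2^{c-1}$. □

*Proof of Corollary 1.4.* Consider a circuit for $f_m$ with $S$ gates. By Lemma 5.1, each AND gate computes a function with a $\Sigma_2$ formula of cost $O(\log(2Sm^3))$. By (2.2), the same bound holds for $f_m$. Comparing with the preceding display yields $\log S=\Omega(\log^{4/3}m)$ for infinitely many $m$. □

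## 7. On communication complexity classes

For a real number $a\ge1$, let $\Sigma_k^{cc}[a]$ consist of the families $\{h_n\}$, with $n$ input bits per party, such that $\Sigma_k(h_n)=O(\log^a n)$. Define $\Pi_k^{cc}[a]$ in the same way. The case $a=1$ corresponds to polynomial size. The classes of [1] are

$$\Sigma_k^{cc}=\bigcup_a\Sigma_k^{cc}[a],\qquad\Pi_k^{cc}=\bigcup_a\Pi_k^{cc}[a].$$

**Theorem 7.1.** *Let $k\ge2$, $a\ge1$, and $1\le c<\frac{2k}{2k-1}\,a$. Then*

$$\Pi_k^{cc}[a]\not\subseteq\Sigma_k^{cc}[c],\qquad\Sigma_k^{cc}[a]\not\subseteq\Pi_k^{cc}[c].$$

*In particular, $\Sigma_k^{cc}[a]\ne\Pi_k^{cc}[a]$ and $\Sigma_k^{cc}[a]\subsetneq\Sigma_{k+1}^{cc}[a]$.*

*Proof.* For each large $\ell$ given by Theorem 1.2, put $n=\lceil2^{\ell^{1/a}}\rceil$. Pass to a subsequence on which these lengths are distinct. Since $n\ge\ell^{2k+2}$, we may pad the function from that theorem with dummy variables to obtain $h_n$. At all other lengths, let $h_n=0$.

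At the chosen lengths,

$$\Pi_k(h_n)\le\ell\le\log^a n,\qquad\Sigma_k(h_n)=\Omega\big((\log n)^{2ka/(2k-1)}\big).$$

This proves the first noninclusion, and negation gives the second. Finally, (2.4) shows that $\Sigma_{k+1}^{cc}[a]$ contains both $\Sigma_k^{cc}[a]$ and $\Pi_k^{cc}[a]$. □

For $a=1$, the formulas $U_{k,\ell}$ give an explicit separating family. For $a>1$, the proof shows only that such a family exists.

## 8. Open problems

The principal question is still whether $\Sigma_2^{cc}=\Pi_2^{cc}$. Our recurrence turns a lower bound $\Sigma_2(\mathrm{IP}_n)=\Omega(n^{1/\kappa})$ into the exponent $\kappa/(\kappa-1)$ in Theorem 1.1, and we used $\kappa=4$. Guessing $\sqrt n$ block parities shows that $\Sigma_2(\mathrm{IP}_n)=O(\sqrt n)$. Better bounds for inner product could therefore raise the exponent to at most 2, and a full separation needs a different idea.

Second, our bounds for $f_m$ hold for infinitely many $m$ and concern exact computation. It would be interesting to prove them for all large $m$, or for formulas that may err with constant probability. The obstacle to the latter is the disjunction over $2^{T-1}$ guesses in Lemma 4.1, which accumulates the errors of its terms.

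Finally, Razborov and Sherstov asked whether a matrix computable in $\mathsf{AC}^0$ can have exponentially small normalized spectral norm. Theorem 2.2 rules out the Walsh–Hadamard matrix as an example. The general question is not addressed here.
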